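# Controller Synthesis against Input-Guarded Hyperproperties via Latest Appearance Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperproperties such as noninterference and robustness relate several executions of a system. Synthesizing a controller that enforces them is undecidable in general, even for finite systems. We study universally quantified safety hyperproperties in which guards on the exogenous inputs, with no nested temporal operators, activate constraints between executions. We give a terminating procedure, free of state discretization, for compact semialgebraic plants with a known rate of fading memory and finitely many exogenous inputs. Controllers may read these inputs and have memory. For affine dynamics and convex constraints, the procedure either proves that no controller exists or returns a finite-memory controller that meets every constraint up to a prescribed tolerance. Without affinity and convexity, the same holds outside an arbitrarily small fraction of the time steps. The information constraints need not be hierarchical. The main step uses the dual Ramsey theorem to show that the remote past matters only through the order in which the inputs last appeared. We also prove that dropping any one of five hypotheses makes the all-times problem undecidable with a constant gap. In particular, one level of nesting in the guards does so for a stateless plant with linear constraints, although the correct controllers then form a convex set.

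## 1. Introduction

A controller for a physical plant is often subject to requirements that no single execution can violate. The power drawn by a building should not reveal who is inside. Similar disturbances should produce similar responses. An actuator should not react to signals that it is not allowed to read. Such requirements are hyperproperties [CS10], and HyperLTL [CFK+14] expresses them by quantifying over traces.

Anand, Murali, Trivedi and Zamani [AMTZ21] verify HyperLTL formulae over continuous state spaces with barrier certificates on a self-composition of the system. They leave synthesis open, even for conditional invariances $\mathsf G(s_A\to\mathsf G\neg s_B)$, and identify two difficulties. The joint search for a certificate and a feedback law is nonconvex. Moreover, a verification strategy may consult the other traces, whereas a controller sees only its own.

To see the second difficulty, suppose that two executions must stay close once their inputs have been in a given relation. The controller cannot know with which executions it will be compared, or which comparisons have been triggered. Each history is constrained against a growing number of others, and there is no evident reason why finite memory should suffice.

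**Contributions.** We solve the synthesis problem, up to any tolerance, for controllers that have memory and read the exogenous input. The plant is compact and has fading memory. The specification is a universally quantified conjunction of invariants, with guards that refer only to exogenous inputs and have temporal depth at most one. The input alphabet is finite, except in Corollary 4.2.

1. We introduce finite optimization problems, one for each horizon $T$, whose values bound the performance of *every* controller (Theorem 3.4). Their unknowns are short-horizon policies indexed by the order in which the inputs last appeared.
2. We turn their solutions into finite-memory controllers that nearly attain the bound (Theorem 3.5). For affine plants with convex constraints they do so at all times. For other plants they do so outside an arbitrarily small fraction of the times. For semialgebraic data this gives a terminating algorithm (Corollary 4.1).
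3. We show that the all-times result needs each of five hypotheses: depth one, fading memory, universal quantification, convexity, and guards on inputs only (Theorem 5.1). For the first three, the undecidable instances are convex. Consequently, no sound and effective notion of certificate covers all convex instances that are realizable with a fixed margin (Corollary 5.2).

The proofs are collected in the Appendix.

**Related Literature.** Distributed synthesis is undecidable [PR90], and the undecidable architectures are those with an information fork [FS05]. Finkbeiner et al. [FHL+18] transfer this to universal HyperLTL. They give semi-decision procedures and a decidable *linear* fragment, in which information is hierarchical. Our class allows forks and continuous states, and restricts the guards and the dynamics instead. Controllers that prune a finite plant are studied in [BF20], and [LTYZ22] surveys secure synthesis for physical systems. Temporal depth has been used to classify HyperLTL satisfiability [MZ20, Mit26]. In decentralized control, convexity is the usual criterion of tractability [HC72, RL06]. Theorem 5.1 shows that for hyperproperties it does not even give approximability.

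Our proofs borrow several ideas. Latest appearance records are a classical memory structure for games [GH82]. Ramsey theory is used to obtain canonical solutions of infinite constraint systems in [BPT13, KKOT15]; here we need the theorem of Graham and Rothschild [GR71]. Averaging staggered finite-horizon policies is the method of [LLWA12], and local solutions of linear programs are averaged in [FKMS08]. Expanders replace global constraints by local ones in [PY91], and bounded flows are related to isoperimetry in [BW92]. We combine these last two ideas with the gap theorem for probabilistic automata [CL89]. Parts (iv) and (v) of Theorem 5.1 are routine tiling reductions in the spirit of [PR90].

## 2. Problem Definition

Let $\mathbb N=\{0,1,\dots\}$ and $[N]=\{1,\dots,N\}$. For an alphabet $W$, we write $W^+$ for the nonempty words, $W^{[T]}$ for the words of length $1$ to $T$, and $\emptyset$ for the empty word. A word $\tilde h$ over $W^p$ has component words $h_1,\dots,h_p$.

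### 2.1. Discrete-Time Control Systems

A *plant* is a tuple $\mathfrak S=(X,x_0,U,W,f)$. The state set $X\subseteq\mathbb R^n$ and the control set $U\subseteq\mathbb R^m$ are nonempty and compact, $x_0\in X$, the set $W$ of exogenous inputs is finite and nonempty, and $f:X\times U\times W\to X$ is continuous. A *controller* is any map $\kappa:W^+\to U$. The closed loop is
$$x(0)=x_0,\qquad u(t)=\kappa(w(0)\cdots w(t)),\qquad x(t+1)=f(x(t),u(t),w(t)).$$
Every state feedback law induces such a map. A controller has *finite memory* if a finite Mealy machine computes it. For $h=w(0)\cdots w(t)$, put $y_\kappa(h)=(x(t),u(t),w(t))$.

**Assumption 2.1 (Fading memory).** There is a nonincreasing sequence $\beta(s)\to0$ such that any two states of $X$, driven for $s$ steps by the same controls and inputs, end at distance at most $\beta(s)$.

This is incremental asymptotic stability on $X$. For example, a linear plant with a Schur stable state matrix satisfies it on a sufficiently large invariant ellipsoid, with geometric $\beta$.

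### 2.2. Input-Guarded Specifications

*Guards* are formulae about the past inputs of $p$ traces:
$$\alpha::=A\mid\neg\alpha\mid\alpha\wedge\alpha\mid\alpha\,\mathsf S\,\alpha,\qquad A\subseteq W^p .$$
An atom $A$ holds at time $t$ if $\tilde w(t)\in A$. The formula $\alpha\,\mathsf S\,\alpha'$ holds at $t$ if $\alpha'$ holds at some $s<t$ and $\alpha$ holds strictly between $s$ and $t$. We write $\tilde h\models\alpha$ if $\alpha$ holds at the last position of $\tilde h$. The operators *yesterday*, *once* and *historically* are
$$\mathsf Y\alpha=\bot\,\mathsf S\,\alpha,\qquad \mathsf O\alpha=\alpha\vee(\top\,\mathsf S\,\alpha),\qquad \mathsf H\alpha=\neg\mathsf O\neg\alpha.$$
A guard has *depth $d$* if $\mathsf S$ is nested at most $d$ deep in it.

**Definition 2.2.** An *input-guarded specification* is a formula
$$\phi=\forall\pi_1\dots\forall\pi_p\ \mathsf G\bigwedge_{j=1}^J\big(\alpha_j\to g_j\le0\big).\tag{2.1}$$
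The $\alpha_j$ are guards. The *guarantees* $g_j:(X\times U\times W)^p\to\mathbb R$ are continuous, and are $L$-Lipschitz in the states for the distance $\max_i\|x_i-x_i'\|$.

As in the opacity case study of [AMTZ21], the propositions live on the self-composition. Past operators can be eliminated [GPSS80], so (2.1) is equivalent to a HyperLTL formula over these propositions. We assume $\alpha_1=\top$, adding the guarantee $-1$ if necessary.

**Example 2.3.** The following clauses have guards of depth one, and they may be conjoined freely.

- Noninterference: $\mathsf H(w_1^{\rm low}=w_2^{\rm low})\to\|Cx_1-Cx_2\|\le\delta$.
- Robustness: $\mathsf H(\|w_1-w_2\|_\infty\le\delta)\to\|x_1-x_2\|\le\delta'$.
- Actuator $i$ reads only $o_i(w)$: $\mathsf H(o_i(w_1)=o_i(w_2))\to\|u_1^i-u_2^i\|\le0$. Incomparable maps $o_i$ give information forks.
- A conditional invariance $\mathsf G(A\to\mathsf G\,g\le0)$ triggered by inputs: $\mathsf OA\to g\le0$.

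### 2.3. Synthesis Problem

The *violation* of $\kappa$ at time $t$ and the optimal violation are
$$V_\kappa(t)=\max\big\{g_j(y_\kappa(h_1),\dots,y_\kappa(h_p)) : \tilde h\in(W^p)^{t+1},\ \tilde h\models\alpha_j\big\},$$
$$\gamma^*=\inf_\kappa\sup_tV_\kappa(t).$$
The infimum is attained, since the controllers form a compact product space on which each $V_\kappa(t)$ is continuous. Thus $\phi$ is realizable if and only if $\gamma^*\le0$.

An instance is *convex* if $X$ and $U$ are convex and, for fixed exogenous inputs, $f$ is affine and every $g_j$ is convex. In that case $\sup_tV_\kappa(t)$ is a convex function of $\kappa$.

**Problem 2.4.** Given $\mathfrak S$, $\phi$ and $\varepsilon>0$, either establish that $\phi$ is unrealizable, or construct a controller with $V_\kappa(t)\le\varepsilon$ for all $t$.

## 3. Record Plans

Throughout this section all guards have depth one.

### 3.1. Latest Appearance Records

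The *record* $\operatorname{lar}(h)$ of a word $h$ is obtained by keeping only the last occurrence of each letter. For example, $\operatorname{lar}(abacb)=acb$. The records over $W$, including $\emptyset$, form a finite set $\Lambda(W)$.

**Lemma 3.1.** Let $\tilde h$ be a word over $W^p$ and $\lambda=\operatorname{lar}(\tilde h)$. Then $\operatorname{lar}(h_i)=\operatorname{lar}(\lambda_i)$ for every $i$. Moreover, for every nonempty $\tilde v$ and every guard $\alpha$ of depth one, $\tilde h\tilde v\models\alpha$ if and only if $\lambda\tilde v\models\alpha$.

The joint record $\lambda$ determines the guards, but a controller knows only its own record $\operatorname{lar}(h_i)$. The individual records do not determine $\lambda$. We show that they suffice nonetheless.

### 3.2. Plans as Lower Bounds

Fix a horizon $T\ge1$. A *policy* is a pair $P=(z,K)$ with $z\in X$ and $K:W^{[T]}\to U$. For $v\in W^{[T]}$, define $y_P(v)$ like $y_\kappa(v)$, by starting the plant at $z$ and using $K$ as the controller.

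**Definition 3.2 (Record plan).** A *record plan* assigns a policy $P_\ell=(z_\ell,K_\ell)$ to each $\ell\in\Lambda(W)$, with $z_\emptyset=x_0$. Its *value* is the least $\gamma$ such that
$$g_j\big(y_{P_{\operatorname{lar}(\lambda_1)}}(v_1),\dots,y_{P_{\operatorname{lar}(\lambda_p)}}(v_p)\big)\le\gamma\tag{3.1}$$
for all $j$, all $\lambda\in\Lambda(W^p)$ and all $\tilde v\in(W^p)^{[T]}$ with $\lambda\tilde v\models\alpha_j$. Let $\gamma_T$ be the least value of a record plan.

The minimum exists by compactness. A plan need not connect the end of one policy to the start of another.

An arbitrary controller may treat two histories with the same record quite differently. The next lemma finds a large family of histories on which it does not. We view a word of length $M$ as a map on $[M]$. A surjection $r:[N]\to[M]$ is *rigid* if $\max r^{-1}(1)<\dots<\max r^{-1}(M)$.

**Lemma 3.3.** For every $M\ge|W|$ and every finite set $C$, there is an $N$ with the following property. For each $\chi:W^N\to C$ there is a rigid $r:[N]\to[M]$ such that, for $h\in W^M$, the colour $\chi(h\circ r)$ depends only on $\operatorname{lar}(h)$.

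**Theorem 3.4.** For every plant and every input-guarded specification with guards of depth one, $\gamma_T\le\gamma^*$ for all $T$.

Neither convexity nor fading memory is needed here.

### 3.3. From Plans to Controllers

Fix a plan of value $\gamma_T$. For $h=w(0)\cdots w(t)$ and $s\in\mathbb N$ with $t-T<s\le t$, let
$$K^{s}(h)=K_{\operatorname{lar}(w(0)\cdots w(s-1))}\big(w(s)\cdots w(t)\big).$$
This is the control proposed by a policy started at time $s$. The *periodic* controller restarts every $T$ steps, and the *averaged* controller starts a new policy at every step:
$$\kappa^0(h)=K^{\,t-(t\bmod T)}(h),\qquad \bar\kappa(h)=\frac1T\sum_{a=0}^{T-1}K^{\max(t-a,0)}(h).$$
Both have finite memory. It is enough to store the last $T$ inputs, the record of the earlier inputs, and $t\bmod T$. Put $\bar\beta(T)=\frac1T\sum_{s<T}\beta(s)$, which tends to $0$.

**Theorem 3.5.** Suppose that Assumption 2.1 holds and all guards have depth one.

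(a) For every $t$, $V_{\kappa^0}(t)\le\gamma_T+L\beta(t\bmod T)$.

(b) If the instance is convex, then
$$\gamma_T\ \le\ \gamma^*\ \le\ \sup_tV_{\bar\kappa}(t)\ \le\ \gamma_T+L\bar\beta(T).$$

(c) Under $\kappa^0$, and under $\bar\kappa$ in the convex case, a guarantee that does not depend on the states is at most $\gamma_T$ whenever its guard holds. If no guarantee depends on the states, then $\gamma^*=\gamma_1$.

By (c), when $\gamma_T\le0$ the restrictions on what each actuator reads hold exactly and at all times.

## 4. Record Plans via Finite Optimization

Call an instance *effective* if its sets and functions are semialgebraic over $\mathbb Q$, and we are given a rational $L$ and an algorithm for a rational sequence $\beta$ as in Assumption 2.1.

**Algorithm 1.** The input is an effective instance with guards of depth one, and rationals $\varepsilon,\eta>0$.

1. If the instance is convex, choose $T$ with $L\bar\beta(T)\le\varepsilon$. Otherwise choose $s$ with $L\beta(s)\le\varepsilon$, and $T\ge\max(1,s/\eta)$.
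2. Compute $\gamma_T$ and an optimal record plan.
3. If $\gamma_T>0$, return "unrealizable".
4. Otherwise return $\bar\kappa$ if the instance is convex, and $\kappa^0$ if it is not.

**Corollary 4.1.** Algorithm 1 terminates, and the answer "unrealizable" is always correct.

For convex instances it solves Problem 2.4 and determines $\gamma^*$ to within $\varepsilon$. If $\gamma^*\le-\varepsilon$, the returned controller satisfies $\phi$ exactly.

For other instances, the returned controller has $V_\kappa(t)\le\varepsilon$ outside a periodic set of times of density at most $\eta$.

For convex instances, step 2 is a convex program. It has at most $J\,|\Lambda(W^p)|\,T\,|W|^{pT}$ constraints (3.1), a number independent of $n$ and $m$. If $X$ and $U$ are polytopes and the guarantees are maxima of affine functions, it is a linear program, of polynomial size for fixed $W$, $p$ and $T$. If $\beta$ is summable, then $T=O(1/\varepsilon)$ suffices.

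Continuous exogenous inputs can be treated for a natural class of guards. Let $W=[0,1]^d$. A *difference atom* is a positive Boolean combination of inequalities $a-b\le c$, $a\le c$ and $a\ge c$, where $a,b$ are coordinates of $\tilde w$ and $c$ is rational. Equality of coordinates and $\|w_1-w_2\|_\infty\le\delta$ are examples. The maximum defining $V_\kappa(t)$ becomes a supremum.

**Corollary 4.2.** Consider an effective convex instance with $W=[0,1]^d$. Suppose that its guards are positive Boolean combinations of formulae $A$, $\mathsf HA$ and $A\,\mathsf S\,A'$, with difference atoms $A,A'$. For every rational $\varepsilon>0$ one can compute $\gamma^*$ to within $\varepsilon$, and a finite-memory controller that reads rounded inputs and has $\sup_tV_\kappa(t)\le\gamma^*+\varepsilon$.

## 5. Limits of Synthesis

We now relax the hypotheses one at a time. For other quantifier prefixes or guards, let $\gamma^*$ be the infimum of those $\gamma$ for which the formula with guarantees $g_j\le\gamma$ is realizable. A plant is *stateless* if $X$ is a point.

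**Theorem 5.1.** In each class below, no algorithm distinguishes the instances with $\gamma^*\le-1/80$ from those with $\gamma^*\ge1/80$. In all of them $W$ is finite, the data are rational, and the dynamics and guarantees are affine for fixed exogenous inputs.

| | Hypothesis dropped | Prefix | Guards | Plant | $U$ |
|---|---|---|---|---|---|
| (i) | depth one | $\forall\forall$ | depth two | stateless | $[-1,1]^8$ |
| (ii) | fading memory | $\forall\forall$ | depth one | switched linear, on a simplex | $[-1,1]^8$ |
| (iii) | universal prefix | $\forall\exists^5$ | depth one | stateless | $[-1,1]^8$ |
| (iv) | convexity | $\forall\forall$ | $\mathsf OA$ | one-step delay | finite |
| (v) | guards on inputs | $\forall\forall$ | $\mathsf OA$, one atom on states | one-step delay | simplex |

In (i) and (ii), the negative instances can be chosen so that $V_\kappa(t)\ge1/80$ for every $\kappa$ and all large $t$. Excusing a fraction of the times therefore does not help in these two classes.

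The specifications in (iv) and (v) are conjunctions of conditional invariances in the sense of [AMTZ21].

Case (i) is the main one. The usual reductions force a controller to write down a discrete computation. Convex constraints allow it to average different computations instead, and a tolerance lets errors accumulate along long chains of comparisons. We arrange the histories of each length into an expander whose edges are recognized by guards, and ask the controller for a bounded flow on it. Such a flow exists exactly when an average over exponentially many histories is small. The tolerance that this test survives is independent of the length.

**Corollary 5.2.** No recursively enumerable set of realizable instances contains all instances of class (i) with $\gamma^*\le-1/80$. Moreover, some instance of class (i) with $\gamma^*\le-1/80$ is satisfied by no finite-memory controller.

The first statement applies to every sound notion of finite, algorithmically checkable certificate, including barrier certificates of unrestricted degree.

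## 6. Case Studies

The following examples can be solved by hand.

### 6.1. Room Temperature with Two Heaters and a Private Load

Let $x(t+1)=ax(t)+u^1+u^2+w^1+w^2$, with $0<a<1$, $x_0=0$, $|x|\le4/(1-a)$, $u^i\in[-1,1]$ and $w^i\in\{-1,1\}$. Heater $i$ may read only the load $w^i$, which gives an information fork. Comfort requires $|x|\le R$. A further input bit $b$ signals that the power meter has been tapped. For a given $\delta\in[0,1]$, privacy requires
$$\mathsf O(b_1\wedge b_2)\to|(u_1^1+u_1^2)-(u_2^1+u_2^2)|\le4\delta.$$

Put $R^*=2(1-\delta)/(1-a)$. The controller $u^i=-\delta w^i$ satisfies the specification when $R\ge R^*$.

Conversely, take a plan of value at most $0$. Apply (3.1) with $\lambda=\emptyset$ and the constant inputs $(w^1,w^2,b)=(1,1,1)$ and $(-1,-1,1)$. The difference $e$ of the two states satisfies $e(t+1)\ge ae(t)+4(1-\delta)$, so $R\ge(1-a^{T-1})R^*$. Thus every $R<R^*$ is refuted at a finite horizon.

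### 6.2. The Role of Records and of the Horizon

Take a stateless plant with $W=\{0,1\}$ and $U=[0,1]$. For $c>0$, consider the clause
$$\big((w_1=w_2)\,\mathsf S\,(w_1<w_2)\big)\to u_1-u_2+c\le0.$$
At time $t$ the guard linearly orders the $2^t$ past input words. The constraints can be met until $(2^t-1)c>1$, so a refutation by explicit traces needs more than $1/c$ of them. In contrast, both components of $\lambda=(0,1)(0,0)(1,1)$ have record $01$, and a single constraint (3.1) gives $\gamma_1\ge c$.

The error bound of Theorem 3.5(b) is attained. Take $x(t+1)=u(t)$ on $[0,1]$, with $x_0=0$, one input letter, $p=1$ and the guarantee $1+x-u$. Summing over time shows that $\gamma_T=1-1/T$ and $\gamma^*=1$. Here $L\bar\beta(T)=1/T$.

## 7. Discussion and Conclusion

### 7.1. Scope

Our controllers have memory and read the exogenous input. A proof of unrealizability also excludes the static state feedback considered in [AMTZ21], but the controllers we construct are not static. We do not treat liveness, and we do not decide the boundary case $\gamma^*=0$ when guarantees depend on the states. The programs grow exponentially in $T$ and factorially in $|W|^p$.

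### 7.2. Conclusion

For plants with fading memory and input guards of depth one, a controller needs only its recent inputs and the order in which the earlier ones last appeared. Such controllers are nearly optimal at all times in the convex case, and at most times in general. Convexity alone does not make synthesis computable, since one more level of nesting lets the guards describe expanders. It would be interesting to classify intermediate families of guards, such as those that count the differences between two input sequences.

## 8. Appendix

### 8.1. Proof of Lemma 3.1

If a position of $\tilde h$ is deleted in forming $\lambda$, then its letter occurs again later. The same is then true of its $i$-th component. Deleting such positions does not change $\operatorname{lar}(h_i)$, which proves the first claim.

For the second claim, it suffices to treat atoms and formulae $A\,\mathsf S\,A'$ with atoms $A,A'$. An atom depends only on the last letter of $\tilde v$.

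Let $\tilde v^-$ be $\tilde v$ without its last letter. Then $\tilde h\tilde v\models A\,\mathsf S\,A'$ if and only if $\tilde h\tilde v^-$ contains a letter of $A'\cup(W^p\setminus A)$ and the last such letter lies in $A'$. This depends only on $\operatorname{lar}(\tilde h\tilde v^-)$, which equals $\operatorname{lar}(\lambda\tilde v^-)$. ∎

### 8.2. Proof of Lemma 3.3

Write $\mathrm{RS}(N,M)$ for the set of rigid surjections $[N]\to[M]$. If a letter last occurs in $h$ at position $i$, then it last occurs in $h\circ r$ at position $\max r^{-1}(i)$. Hence, over any alphabet,
$$\operatorname{lar}(h\circ r)=\operatorname{lar}(h)\quad\text{for rigid }r.\tag{8.1}$$
In particular, compositions of rigid surjections are rigid. Also, a word of length $M$ whose record $\ell$ has length $k$ equals $\ell\circ\rho$ for some $\rho\in\mathrm{RS}(M,k)$.

We use the dual Ramsey theorem. It is usually stated for partitions. Numbering the blocks by increasing maximum gives the following form.

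> **Theorem [GR71].** For all $1\le k\le M$ and $c\ge1$ there is an $N\ge M$ such that every $c$-colouring of $\mathrm{RS}(N,k)$ is constant on $\{\rho\circ r:\rho\in\mathrm{RS}(M,k)\}$ for some $r\in\mathrm{RS}(N,M)$.

We prove by induction on $k\le|W|$ that the lemma holds, with some $N_k\ge M$, for the words $h$ whose record has length at most $k$. For $k=0$ take $N_0=M$.

For $k\ge1$, let $N_k$ be given by the theorem for $k$, $N_{k-1}$ and $|C|^{|\Lambda(W)|}$ colours. Given $\chi:W^{N_k}\to C$, colour each $\rho\in\mathrm{RS}(N_k,k)$ by the tuple $(\chi(\ell\circ\rho))_\ell$, where $\ell$ ranges over the records of length $k$. We obtain $r_1\in\mathrm{RS}(N_k,N_{k-1})$ such that $\chi'(h)=\chi(h\circ r_1)$ depends only on $\operatorname{lar}(h)$ when that record has length $k$.

Apply the induction hypothesis to $\chi'$ to obtain $r_2\in\mathrm{RS}(N_{k-1},M)$, and set $r=r_2\circ r_1$. Then $\chi(h\circ r)=\chi'(h\circ r_2)$. This depends only on $\operatorname{lar}(h)$: for records shorter than $k$ by the choice of $r_2$, and for records of length $k$ by the choice of $r_1$ and (8.1). ∎

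### 8.3. Proof of Theorem 3.4

Let $\kappa$ be a controller, $\gamma=\sup_tV_\kappa(t)$ and $\varepsilon>0$. For a word $h$, let $P(h)$ be the policy consisting of the closed-loop state after all of $h$ has been applied, and the map $v\mapsto\kappa(hv)$. Then
$$y_{P(h)}(v)=y_\kappa(hv)\qquad(v\in W^{[T]}).\tag{8.2}$$

The policies form a compact metric space, and the left sides of (3.1) are finitely many continuous functions of $p$ policies. We can therefore partition the policies into finitely many cells such that moving each argument within its cell changes each of these functions by at most $\varepsilon$.

Apply Lemma 3.3 with $M=|W|^p$, colouring $h\in W^N$ by the cell of $P(h)$. Let $r$ be the resulting surjection. For a nonempty record $\ell$ over $W$ or $W^p$, let $\hat\ell$ be the word of length $M$ obtained by prefixing copies of its first letter. Its record is $\ell$. Define a plan by
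$$P_\emptyset=P(\emptyset),\qquad P_\ell=P(\hat\ell\circ r)\quad(\ell\ne\emptyset).$$

Suppose that $\lambda\tilde v\models\alpha_j$. If $\lambda=\emptyset$, the left side of (3.1) is at most $\gamma$ by (8.2).

Otherwise put $\tilde h=\hat\lambda$. By (8.1), $\tilde h\circ r$ has record $\lambda$, so $(\tilde h\circ r)\tilde v\models\alpha_j$ by Lemma 3.1. Then (8.2) gives
$$g_j\big(y_{P(h_1\circ r)}(v_1),\dots,y_{P(h_p\circ r)}(v_p)\big)\le\gamma.$$
By Lemma 3.1, $h_i$ has record $\ell_i=\operatorname{lar}(\lambda_i)$. By the choice of $r$, the policies $P(h_i\circ r)$ and $P_{\ell_i}$ lie in the same cell. So the left side of (3.1) is at most $\gamma+\varepsilon$.

Thus $\gamma_T\le\gamma+\varepsilon$ for every $\kappa$ and every $\varepsilon>0$. ∎

### 8.4. Proof of Theorem 3.5

For a phase $\theta\in\{0,\dots,T-1\}$, let $s_\theta(t)$ be the largest element of $\{0\}\cup(\theta+T\mathbb N)$ that is at most $t$. Define $\kappa^\theta(h)=K^{s_\theta(t)}(h)$ for $|h|=t+1$. This agrees with the earlier definition for $\theta=0$. As $\theta$ varies, $s_\theta(t)$ runs through the multiset $\{\max(t-a,0):0\le a<T\}$. Hence $\bar\kappa=\frac1T\sum_\theta\kappa^\theta$.

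Take a word of length $t+1$ over $W^p$ that satisfies $\alpha_j$. Split it as $\tilde h\tilde v$ with $|\tilde h|=s=s_\theta(t)$, so that $1\le|\tilde v|\le T$. Put $\lambda=\operatorname{lar}(\tilde h)$ and $\ell_i=\operatorname{lar}(h_i)$. By Lemma 3.1, $\lambda\tilde v\models\alpha_j$ and $\ell_i=\operatorname{lar}(\lambda_i)$. So (3.1) gives
$$g_j\big(y_{P_{\ell_1}}(v_1),\dots,y_{P_{\ell_p}}(v_p)\big)\le\gamma_T.$$

From time $s$ to time $t$, the controller $\kappa^\theta$ applies to trace $i$ the controls that $P_{\ell_i}$ applies to $v_i$. Thus $y_{\kappa^\theta}(h_iv_i)$ and $y_{P_{\ell_i}}(v_i)$ differ only in their states. If $t<\theta$, then $s=0$, and the states agree because $z_\emptyset=x_0$. Otherwise they are within $\beta((t-\theta)\bmod T)$ by Assumption 2.1. In both cases
$$g_j\big(y_{\kappa^\theta}(h_1v_1),\dots,y_{\kappa^\theta}(h_pv_p)\big)\le\gamma_T+L\beta\big((t-\theta)\bmod T\big).\tag{8.3}$$
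Taking $\theta=0$ proves (a).

In a convex instance, $\bar\kappa$ takes values in $U$. Since $f$ is affine for fixed $w$, induction on time shows that the state under $\bar\kappa$ is the average of the states under the $\kappa^\theta$. Average (8.3) over $\theta$ and use the convexity of $g_j$. This gives $V_{\bar\kappa}(t)\le\gamma_T+L\bar\beta(T)$, which with Theorem 3.4 proves (b).

If $g_j$ does not depend on the states, the last term of (8.3) can be omitted. If this holds for all $j$, then $T=1$ gives $\gamma^*\le\gamma_1$, and Theorem 3.4 gives equality. This proves (c). ∎

### 8.5. Proof of Corollary 4.1

Step 1 terminates because $\beta$ and $\bar\beta$ tend to $0$. Step 2 minimizes a continuous semialgebraic function over a compact semialgebraic set. Quantifier elimination over the reals gives the minimum and an algebraic minimizer.

If $\gamma_T>0$, then $\gamma^*>0$ by Theorem 3.4. The claims for convex instances follow from Theorem 3.5(b). In the other case, Theorem 3.5(a) gives $V_{\kappa^0}(t)\le\varepsilon$ unless $t\bmod T<s$, and these times have density at most $\eta$. ∎

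### 8.6. Proof of Corollary 4.2

Let $D$ be a common multiple of the denominators in the guards. Put $q(w)=\lfloor Dw\rfloor/D$ coordinatewise. Let $\gamma^*_D$ be the optimal violation for the finite input set $q(W)\subseteq W$. Restricting controllers gives $\gamma_D^*\le\gamma^*$.

As in the digitization of clocks [HMP92], rounding preserves difference atoms: if $a-b\le c$ and $Dc\in\mathbb Z$, then $\lfloor Da\rfloor\le\lfloor Db\rfloor+Dc$. The same holds for bounds on one coordinate. The guards are monotone in their atoms, so $\tilde h\models\alpha_j$ implies $q(\tilde h)\models\alpha_j$.

Choose $s$ with $L\beta(s)\le\varepsilon/3$. Then choose $D$ so that, in any $p$ runs of a common length at most $s$, from arbitrary states and with arbitrary controls, rounding the inputs changes each final $g_j$ by at most $\varepsilon/3$. Uniform continuity shows that all large $D$ have this property. It is a first-order statement over the reals, so such a $D$ can be found.

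Let $\kappa$ be a controller for $q(W)$. Compare $\kappa\circ q$ on a word of length $t+1$ with $\kappa$ on the rounded word. The controls are the same. Consider also the run with these controls that uses rounded inputs before time $\max(t-s,0)$ and true inputs from then on.

Its final state is within $\beta(s)$ of that of the true run. On $p$ such runs, the final guarantees are within $\varepsilon/3$ of those of the rounded runs. Hence
$$V_{\kappa\circ q}(t)\le V_\kappa(t)+2\varepsilon/3.$$
Now apply Theorem 3.5(b) to $q(W)$, with $L\bar\beta(T)\le\varepsilon/3$. We obtain $\gamma_T\le\gamma^*\le\sup_tV_{\bar\kappa\circ q}(t)\le\gamma_T+\varepsilon$. ∎

### 8.7. Proof of Theorem 5.1(i)–(iii)

We use two known results.

> **Gap theorem** ([CL89]; see [Rot24, Theorems 1 and 7]). Consider probabilistic finite automata with one initial state and transition probabilities in $\{0,\frac12,1\}$. No algorithm distinguishes those that accept every word with probability at most $1/4$ from those that accept some word with probability at least $3/4$.

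> **Margulis–Gabber–Galil theorem** ([HLW06, Theorem 8.2]). For every $N$, consider the $8$-regular multigraph on $\mathbb Z_N^2$ given by the maps sending $(a,b)$ to $(a+2b,b)$, $(a+2b+1,b)$, $(a,b+2a)$ and $(a,b+2a+1)$, and their inverses. Its second largest adjacency eigenvalue is at most $5\sqrt2$.

**Step 1: bounded flows.** Let $Z=\mathbb Z_N^2$. Define permutations $\sigma_1,\dots,\sigma_4$ of $Z$ by sending $(a,b)$ to
$$(a+b,b),\quad(a+b+1,b),\quad(a,b+a),\quad(a,b+a+1),$$
respectively.

*Claim.* For every $E\subseteq Z$, with density $\mu=|E|/|Z|$, there are functions $\Phi_i:Z\to[-1,1]$ such that
$$\sum_{i=1}^4\big(\Phi_i(z)-\Phi_i(\sigma_i^{-1}z)\big)=\tfrac14\big(\mathbf 1_E(z)-\mu\big)\qquad(z\in Z).\tag{8.4}$$

Fix $B\subseteq Z$, and for a permutation $\sigma$ put $\partial(\sigma)=|\sigma B\setminus B|$. Then $\partial(\sigma^{-1})=\partial(\sigma)$ and $\partial(\sigma\sigma')\le\partial(\sigma)+\partial(\sigma')$. The four maps in the theorem are $\sigma_1^2$, $\sigma_2\sigma_1$, $\sigma_3^2$ and $\sigma_4\sigma_3$. Applying the eigenvalue bound to $\mathbf 1_B$ minus its mean gives
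$$(8-5\sqrt2)\frac{|B||Z\setminus B|}{|Z|}\le2\big(\partial(\sigma_1^2)+\partial(\sigma_2\sigma_1)+\partial(\sigma_3^2)+\partial(\sigma_4\sigma_3)\big)\le6\sum_i\partial(\sigma_i).$$

Consider the network with an undirected edge of capacity one between $z$ and $\sigma_iz$ for each $z$ and $i$. Since $(8-5\sqrt2)/3>1/4$, the cut defined by $B$ has capacity
$$2\sum_i\partial(\sigma_i)\ge\frac{|B||Z\setminus B|}{4|Z|}.$$
The supplies on the right of (8.4) sum to zero over $Z$. Their sum over $B$ is
$$\frac14\Big(|B\cap E|-\frac{|B||E|}{|Z|}\Big)\le\frac{|B\cap E|}4\Big(1-\frac{|B|}{|Z|}\Big)\le\frac{|B||Z\setminus B|}{4|Z|}.$$
The max-flow min-cut theorem now proves the claim.

**Step 2: histories as vertices.** Take an automaton as in the gap theorem, with alphabet $\Sigma$, states $Q$, initial state $q_0$ and accepting set $F$. Add an idle letter that changes no state. Write the transitions as a map $\Delta:Q\times\Sigma\times\{0,1\}\to Q$ whose last argument is a fair coin.

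Let $W=\Sigma\times\{0,1\}^2\times Q$, with letters $(e,\xi,\zeta,q)$. Call a history *valid* if
$$q(s)=\Delta(q(s-1),e(s),\xi(s))\tag{8.5}$$
at every position $s$, where $q(-1)=q_0$.

Fix $\omega\in\Sigma^{t+1}$ and $N=2^{t+1}$. The valid histories with first component $\omega$ correspond bijectively to $Z=\mathbb Z_N^2$, through $a=\sum_s\xi(s)2^s$ and $b=\sum_s\zeta(s)2^s$. Those that end in $F$ form a set $E_\omega$. Its density $\mu_\omega$ is the probability of accepting $\omega$.

Any condition on the current letter and on the previous letter, or its absence, is a Boolean combination of atoms and formulae $\mathsf YA$. It is therefore a guard of depth one. Let $\mathit{run}(\pi)$ be such a guard for (8.5).

For two traces $\pi,\pi'$, put $c(s)=\xi'(s)\oplus\xi(s)\oplus\zeta(s)$. For $i=1,2$, let $\mathit{add}_i(\pi,\pi')$ state that $e'(s)=e(s)$, $\zeta'(s)=\zeta(s)$, and
$$c(s)=\begin{cases}i-1,&s=0,\\ \operatorname{majority}\big(\xi(s-1),\zeta(s-1),c(s-1)\big),&s>0.\end{cases}$$
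Define $\mathit{add}_3$ and $\mathit{add}_4$ from $\mathit{add}_1$ and $\mathit{add}_2$ by exchanging $\xi$ and $\zeta$. These are the rules of binary addition with carry $c$. So two valid histories satisfy $\mathsf H\,\mathit{add}_i$ exactly when they have the same $\omega$ and correspond to points $z$ and $\sigma_iz$.

**Step 3: class (i).** Write a control as $(u^{+,i},u^{-,i})_{i\le4}\in[-1,1]^8$. Besides the trivial clause, use one *vertex clause* and four *edge clauses*:
$$\mathsf H\,\mathit{run}(\pi_1)\ \to\ \tfrac14\big(\mathbf 1_F(q_{\pi_1})-\tfrac14\big)-\sum_i\big(u^{+,i}_{\pi_1}-u^{-,i}_{\pi_1}\big)-\tfrac1{80}\le0,$$
$$\mathsf H\big(\mathit{run}(\pi_1)\wedge\mathit{run}(\pi_2)\wedge\mathit{add}_i(\pi_1,\pi_2)\big)\ \to\ u^{+,i}_{\pi_1}-u^{-,i}_{\pi_2}-\tfrac1{80}\le0.$$
The guards have depth two.

Suppose that $\mu_\omega\le1/4$ for all $\omega$. For each $\omega$, take a solution of (8.4) for $E_\omega$. On the valid history corresponding to $z$, output
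$$u^{+,i}=\Phi_i(z),\qquad u^{-,i}=\Phi_i(\sigma_i^{-1}z).$$
Output $0$ on invalid histories. Every active edge guarantee equals $-1/80$. Every active vertex guarantee equals $\frac14(\mu_\omega-\frac14)-\frac1{80}$. Hence $\gamma^*\le-1/80$.

Suppose instead that $\mu_\omega\ge3/4$ for some $\omega$. By padding with the idle letter, there is such an $\omega$ of every large length $t+1$. Take any controller. Add the vertex guarantee at $z$ and the four edge guarantees at $(z,\sigma_iz)$, and average over $z$. The controls cancel because each $\sigma_i$ is a permutation. What remains is
$$\tfrac14\big(\mu_\omega-\tfrac14\big)-\tfrac5{80}\ge\tfrac5{80}.$$
So some active guarantee is at least $1/80$, that is, $V_\kappa(t)\ge1/80$. The gap theorem now proves (i).

**Step 4: class (ii).** Use inputs $(w^-,w)\in(W\cup\{\#\})\times W$, where $w^-$ claims to be the previous letter and $\#$ claims that there is none. Then $\mathit{run}$ and $\mathit{add}_i$ become atoms, and the guards have depth one.

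A deterministic automaton checks the claims. Its states are $W\cup\{\#,\mathit{err}\}$, and it starts in $\#$. On input $(w^-,w)$ it sends the state $w^-$ to $w$, and every other state to $\mathit{err}$. Let the plant be the linear extension of this automaton to the simplex on its states.

Let $d_i$ be the $\mathit{err}$-coordinate of the next state of trace $i$. It is linear in the current state for a fixed input. Subtract $10(d_1+d_2)$ from the vertex and edge guarantees. If all claims on both histories are true, the guarantees are those of Step 3. Otherwise they are below $-1$. Both conclusions of Step 3 therefore carry over.

**Step 5: class (iii).** Use the alphabet $W$ of Step 2 and the prefix $\forall\pi\exists\pi_0\dots\exists\pi_4$. Let $\alpha$ be the guard of depth one stating that:

- $\pi_0$ currently agrees with $\pi$ on $(e,\xi,\zeta)$;
- $\mathit{run}(\pi_i)$ holds for $0\le i\le4$;
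- $\mathit{add}_i(\pi_0,\pi_i)$ holds for $1\le i\le4$.

Give $\neg\alpha$ the constant guarantee $1$. With guard $\top$, impose the vertex guarantee on $\pi_0$ and the $i$-th edge guarantee on $(\pi_0,\pi_i)$.

At any level $\gamma<1$, the witnesses must satisfy $\mathsf G\alpha$. For each $\pi$ there is exactly one such choice of witness inputs. As $\pi$ varies, every valid history occurs as a prefix of $\pi_0$. So the controller faces exactly the constraints of Step 3. ∎

### 8.8. Proof of Theorem 5.1(iv)–(v)

It is undecidable whether a finite set $\mathcal T$ of Wang tiles tiles the plane [Ber66]. Let $C=\mathcal T\cup\{\mathit{wait},\mathit{off}\}$ and $W=\{0,1,2\}$, and let $U$ be the set of unit vectors indexed by $C$. The state $(x^u,x^w)$ lies in a product of two simplices. It stores the previous control and the unit vector of the previous input, initially $\mathit{wait}$ and $0$. Thus $\beta(s)=0$ for $s\ge1$.

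Forbid the following combinations of previous output $c$, previous input $b$, current input $b'$ and current output $c'$:

- $c=\mathit{wait}$, $b'=0$ and $c'\neq\mathit{wait}$;
- $c=\mathit{wait}$, $b'=1$ and $c'\notin\mathcal T$;
- $c\in\mathcal T$, $(b,b')\in\{(1,2),(2,0),(0,0)\}$, and $c'$ is not a tile allowed to the right of $c$.

For each of them, impose on $\pi_1$ the guarantee $x^u_c+x^w_b+\mathbf 1[w=b']+u_{c'}-\frac72$, with guard $\mathsf O\top$. For each tile $c'$ not allowed above a tile $c$, impose the guarantee $u_{1,c}+u_{2,c'}-\frac32$, with guard $\mathsf O(w_1=2\wedge w_2=1)$.

Given a tiling $\tau$, define a controller as follows. It outputs $\mathit{wait}$ on words of zeros, $\tau(t,i)$ at each time $t\ge i$ along the input $0^i1200\cdots$, and $\mathit{off}$ on all other histories. No forbidden combination occurs. If two traces currently output tiles, from rows $i$ and $i'$, the second guard holds only when $i'=i+1$. Hence $\gamma^*\le-1/2$.

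Conversely, suppose that a controller has violation below $1/2$. Its outputs along these inputs tile $\{(t,i):t\ge i\ge0\}$. This region contains arbitrarily large squares, so $\mathcal T$ tiles the plane by compactness. This proves (iv).

For (v), let $U$ be the whole simplex. Add the guard $\mathsf O(\max_cx^u_c<0.95)$ with constant guarantee $1$. The controller built from a tiling never triggers it.

If a controller has violation below $0.4$, then each of its outputs has a coordinate of at least $0.95$. Round each output to that vertex. A forbidden combination or mismatch after rounding would have made a guarantee at least $0.4$ before rounding. So the rounded controller again yields a tiling. ∎

### 8.9. Proof of Corollary 5.2

For a stateless plant, the constraints at different times involve different values of $\kappa$. So in class (i), $\gamma^*$ is the supremum of the values of a computable sequence of rational linear programs. Hence the instances with $\gamma^*>0$ are recursively enumerable. Enumerating them alongside a set as in the first statement would decide the problem of Theorem 5.1(i), which is impossible.

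For a Mealy machine with rational outputs, $\sup_tV_\kappa(t)$ is computable: explore the product of two copies of the machine with finite automata for the guards.

Suppose that every instance with $\gamma^*\le-1/80$ were satisfied by a finite-memory controller. Perturbing its finitely many outputs would give a rational machine with violation below $1/80$. We could search for such a machine in parallel with a proof that $\gamma^*>0$. This again contradicts Theorem 5.1(i). ∎
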